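# SINGULAR SETS OF METRICALLY REGULAR SUBDIFFERENTIALS FOR PROX-REGULAR FUNCTIONS IN FINITE DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a lower semicontinuous, prox-regular and subdifferentially continuous function on $\mathbb R^n$ whose subdifferential is metrically regular around a given pair. We study the set $\Sigma$ of nearby pairs at which strong metric regularity fails. With no further assumption we prove three facts: $\Sigma$ is closed and has Hausdorff dimension less than $n$; isolated solutions are dense in $\Sigma$; and after almost every small polynomial perturbation of a suitable degree, every tilt has boundedly many singular critical points. We also establish a dimension gap. Either the local solution sets have bounded cardinality, or $f$ fails to be twice epi-differentiable on a set of pairs of dimension at least $n-1+\delta$, where $\delta>0$ depends on $n$ and the regularity constants. This proves the Drusvyatskiy–Mordukhovich–Nghia conjecture on tilt stability whenever that exceptional set has dimension at most $n-1$. The conjecture without this restriction is not settled here.

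*Mathematics Subject Classification.* 49J52, 49J53, 90C31, 28A78.

*Key words and phrases.* Prox-regular functions, infimal convolutions, metric regularity, strong regularity, tilt stability, Hausdorff dimension.

## 1. Introduction

This paper concerns the extent to which set-valued Lipschitzian behavior of *solution maps* to first-order optimality conditions is actually single-valued. Bačák, Borwein, Eberhard and Mordukhovich [3], extending a theorem of Levy and Poliquin [15], showed that a Lipschitz-like subdifferential of a prox-regular and subdifferentially continuous function is locally single-valued. They named Robinson's *strong regularity* as a principal reason to want such reductions, and left that direction aside. There the relevant mapping is the inverse $(\partial f)^{-1}$, whose Lipschitz-like property is the *metric regularity* of $\partial f$.

For inverse mappings the reduction holds for variational inequalities over polyhedral sets [8] and over $C^2$-cone reducible sets [16]; see also [6]. It fails in general, even for semialgebraic data [16]. Drusvyatskiy, Mordukhovich and Nghia [11, Conjecture 4.7] conjectured that it holds at every *local minimizer* of a prox-regular and subdifferentially continuous function. Ouyang and Milzarek [17] recently proved this for definable functions.

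Without structural assumptions, the difficulty is to control the number of solutions. The corresponding question for Lipschitz mappings of $\mathbb R^n$ that are open at a linear rate goes back to [4], where the planar case is settled. Fusek [13] proved that solutions are isolated if the mapping is directionally differentiable.

Our first main result, Theorem 6.1, assumes only that $f:\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous, prox-regular and subdifferentially continuous, with $\partial f$ metrically regular. It bounds the dimension of the set where strong regularity fails. It shows that a generic small polynomial perturbation makes the local solution sets countable for *all* tilts simultaneously. It also shows that strong regularity throughout a neighborhood needs to be checked only at isolated solutions.

Our second main result, Theorem 6.2, adds one assumption: $f$ is twice epi-differentiable outside a set of pairs of dimension less than $n-1+\delta$. It yields finitely many solution branches, and tilt stability at minimizers. The exceptional set need not be closed, may be dense, and may contain the reference pair. It is always null for $n$-dimensional measure on the graph of $\partial f$. The case of an empty exceptional set, which covers definable functions [17], can also be assembled from [13] and classical topology. We fall short of the full conjecture of [11], because we cannot exclude exceptional sets of dimension $n-1+\delta$ or more.

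Several ideas are borrowed.

- The reduction by infimal convolution comes from [18, 3]. It is combined with degree theory in [17].
- Maximizing a difference of critical values is familiar from the theory of generating functions in symplectic geometry.
- The dimension count of Section 4 follows the pattern of [21].
- The principle that uniformly nonflat separating sets have dimension greater than $n-1$ appears in [14, 7]. We prove the version needed here directly.

The paper is organized as follows. Section 2 reduces the problem to Lipschitz gradient mappings. Section 3 shows that two solutions of one equation can always be driven apart, and deduces that the singular set is small. Section 4 treats perturbations and isolated solutions. Section 5 proves the dimension gap. Section 6 contains the main theorems.

We write $B_r(x)$ and $\overline B_r(x)$ for open and closed balls, $|A|$ for Lebesgue measure, $\dim$ for Hausdorff dimension, and $\partial f$ for the limiting subdifferential. Cubes are closed and have edges parallel to the axes. We assume $n\ge2$, since a continuous open mapping of an interval into $\mathbb R$ is injective.

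## 2. Some Preliminaries

**Definition 2.1.** *Let $f:\mathbb R^n\to(-\infty,\infty]$ be lower semicontinuous (lsc), and let $\overline v\in\partial f(\overline x)$.*

(i) *$f$ is* PROX-REGULAR *at $\overline x$ for $\overline v$ if there are $\varepsilon,r>0$ such that*
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac r2\|x'-x\|^2$$
*whenever $x,x'\in B_\varepsilon(\overline x)$, $v\in\partial f(x)\cap B_\varepsilon(\overline v)$ and $f(x)<f(\overline x)+\varepsilon$.*

(ii) *$f$ is* SUBDIFFERENTIALLY CONTINUOUS *at $\overline x$ for $\overline v$ if $f(x)\to f(\overline x)$ as $(x,v)\to(\overline x,\overline v)$ in $\operatorname{Graph}\partial f$.*

(iii) *$\partial f$ is* METRICALLY REGULAR *around $(\overline x,\overline v)$ if, for some $\kappa>0$ and all $(x,v)$ near that pair,*
$$d\big(x,(\partial f)^{-1}(v)\big)\le\kappa\, d\big(v,\partial f(x)\big).$$
*It is* STRONGLY REGULAR *there if, in addition, $(\partial f)^{-1}$ has a single-valued localization around $(\overline v,\overline x)$.*

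Our standing hypothesis is the following.

**(H)** *$f$ is lsc, prox-regular and subdifferentially continuous at $\overline x$ for $\overline v$, and $\partial f$ is metrically regular around $(\overline x,\overline v)$.*

**Definition 2.2.** *Let $U\subset\mathbb R^n$ be open and convex, and let $0<c\le L$. The class $\mathcal G(U)=\mathcal G(U;L,c)$ consists of the $L$-Lipschitz gradient mappings $F=\nabla u:U\to\mathbb R^n$ such that*
$$\overline B_{ct}(F(z))\subset F\big(\overline B_t(z)\big)\quad\text{whenever }\ \overline B_t(z)\subset U.\tag{1}$$
*The* REGULAR SET *$R(F)$ is the open set of points near which $F$ is injective. The* SINGULAR SET *is $\Sigma(F):=U\setminus R(F)$. A point $z$ is an* ISOLATED SOLUTION *if it is isolated in $F^{-1}(F(z))$.*

The constants $L,c$ are preserved by restriction, by the rescalings $\rho^{-1}(F(a+\rho\,\cdot)-F(a))$, and by locally uniform limits. By the Arzelà–Ascoli theorem, a sequence in $\mathcal G(U)$ that is bounded at one point has a subsequence converging locally uniformly to a member of $\mathcal G(U)$. At a point of differentiability, (1) shows that $DF$ is invertible and $\|DF^{-1}\|\le1/c$.

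Since $F$ is open, the counting function $w\mapsto\#(F^{-1}(w)\cap\Omega)$ is lsc for each open $\Omega\subset U$. Hence a bound on it that holds almost everywhere in an open set holds everywhere in that set.

**Proposition 2.3.** *Under (H) there are $\lambda>0$, an open ball $U$ centered at $\overline z:=\overline x+\lambda\overline v$, a mapping $F=\nabla u\in\mathcal G(U;L,c)$, and a relatively open neighborhood $\Gamma$ of $(\overline x,\overline v)$ in $\operatorname{Graph}\partial f$ such that*
$$\Gamma=\{(z-\lambda F(z),F(z))\mid z\in U\}.\tag{2}$$
*If $\overline v=0$ and $\overline x$ is a local minimizer of $f$, we may take $\overline z$ to be a minimizer of $u$.*

*Proof.* Add to $f$ the indicator function of a small closed ball about $\overline x$, and put
$$u(z):=\inf_x\Big(f(x)+\frac1{2\lambda}\|x-z\|^2\Big).$$
We use [18, Theorem 4.4] and [20, Proposition 13.37]; see also [3, Theorem 4.11]. For small $\lambda$, the function $u$ is $C^{1,1}$ near $\overline z$, and there $\nabla u=(\lambda I+T^{-1})^{-1}$, where $T$ is an $f$-attentive localization of $\partial f$. By subdifferential continuity, $T$ may be taken to be an ordinary localization. This gives (2).

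Adding $\lambda I$ preserves the Lipschitz-like property of $T^{-1}$. Thus $F$ is metrically regular, and (1) holds after shrinking $U$. In the minimizing case choose the initial ball so that $\overline x$ minimizes $f$ on it. Then $u\ge f(\overline x)=u(\overline z)$. □

**Lemma 2.4.** *Let $F\in\mathcal G(U;L,c)$ and $a\in U$.*

(i) *$a\in R(F)$ if and only if $\|F(y)-F(z)\|\ge c\|y-z\|$ for all $y,z$ near $a$.*

(ii) *$a$ is an isolated solution if and only if $\|F(y)-F(a)\|\ge c\|y-a\|$ for all $y$ near $a$.*

(iii) *Let $\nabla p$ be $\gamma$-Lipschitz on $U$, with $\gamma<c/2$. Then $G:=F+\nabla p$ belongs to $\mathcal G(U;L+\gamma,c-\gamma)$. It has the same regular points and the same isolated solutions as $F$.*

*Proof.* For $y,z$ near $a$, (1) provides a point of $F^{-1}(F(z))$ within $\|F(y)-F(z)\|/c$ of $y$. This point must be $z$ if $a$ is regular, or if $z=a$ is an isolated solution. This proves the nontrivial implications in (i) and (ii).

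For (iii) we use the Lyusternik–Graves iteration. Let $\overline B_t(z_0)\subset U$ and $\|w-G(z_0)\|\le(c-\gamma)t$. Choose successively $z_{j+1}$ with
$$F(z_{j+1})=w-\nabla p(z_j),\qquad\|z_{j+1}-z_j\|\le\|w-G(z_j)\|/c.$$
Each step multiplies the residual $\|w-G(z_j)\|$ by at most $\gamma/c$. So the iteration stays in $\overline B_t(z_0)$ and converges to a solution of $G(z)=w$. The last assertion follows from (i) and (ii), applied to both mappings, since $c-\gamma>\gamma$. □

We use the following classical results.

**(A)** *Degree* [12]. The local degree of an injective continuous mapping is $\pm1$ and is locally constant. It equals $\operatorname{sgn}\det DG$ wherever the derivative exists and is invertible. If $\Omega$ is bounded and open and $G$ is Lipschitz on $\overline\Omega$, then for almost every $w\notin G(\partial\Omega)$,
$$\deg(G,\Omega,w)=\sum_{z\in\Omega,\ G(z)=w}\operatorname{sgn}\det DG(z).$$

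**(B)** *Černavskii–Väisälä* [5, 22]. Let a continuous open mapping from a connected open subset of $\mathbb R^n$ into $\mathbb R^n$ have discrete fibers. Then the set of points near which it is injective is connected.

**(C)** *Reshetnyak* [19]. A nonconstant Lipschitz mapping of a connected open subset of $\mathbb R^n$ into $\mathbb R^n$ has discrete fibers if $\|DG\|^n\le K\det DG$ almost everywhere for some constant $K$.

**(D)** *Index of a minimum* [1]. If an isolated critical point of a $C^1$ function on an open subset of $\mathbb R^n$ is a local minimizer, then the gradient has local degree $1$ there.

**(E)** *Perimeter* [2]. Perimeter in an open set is lsc under $L^1$ convergence. Suppose that $E$ has finite perimeter in an open cube, and that $E$ and its complement both have positive measure there. Then, by De Giorgi's theorem, the rescalings of $E$ about some point of the cube converge locally in measure to a half-space.

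By (A), $R(F)$ is the disjoint union of two open sets $R_+(F)$ and $R_-(F)$, on which the local degree is $+1$ and $-1$ respectively.

## 3. Separation of Solutions and Size of the Singular Set

The gradient structure enters through one function. For $F=\nabla u\in\mathcal G(U)$ and points $y,z$ with $F(y)=F(z)=v$, put
$$h(y,z):=u(z)-u(y)-\langle v,z-y\rangle.$$
This is the difference of two critical values of $u-\langle v,\cdot\rangle$. It is antisymmetric, and Taylor's formula gives
$$|h(y,z)|\le\tfrac L2\|y-z\|^2.\tag{3}$$

**Lemma 3.1.** *Let $F(y)=F(z)$ with $y\ne z$. For all small $t>0$ there are $y'\in\overline B_{t/c}(y)$ and $z'\in\overline B_{t/c}(z)$ with $F(y')=F(z')$ and*
$$h(y',z')\ge h(y,z)+t\|y-z\|-Lt^2/c^2.$$

*Proof.* Put $v:=F(y)$, $e:=(y-z)/\|y-z\|$ and $v':=v+te$. By (1) there are $y',z'$ in the stated balls with $F(y')=F(z')=v'$.

Let $g(x):=\langle F(x),x\rangle-u(x)$, so that $h(y,z)=g(y)-g(z)$. Then
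$$g(y')-g(y)=t\langle e,y\rangle+\big[u(y)-u(y')-\langle v',y-y'\rangle\big].$$
The bracket has modulus at most $Lt^2/(2c^2)$. Subtracting the corresponding identity for $z$ gives the claim. □

The next result says that approximate uniqueness of solutions at a single scale forces exact uniqueness.

**Theorem 3.2.** *Let $F\in\mathcal G(U;L,c)$ and $\overline B_{2r}(a)\subset U$. Suppose that any two points of $\overline B_{2r}(a)$ with the same image are at distance at most $cr/(4L)$. Then $F$ is injective on $B_r(a)$.*

*Proof.* Suppose that distinct points $y_0,z_0\in B_r(a)$ have the same image. After interchanging them, or applying Lemma 3.1, we may assume $h(y_0,z_0)>0$. Put $\alpha:=c/(2\sqrt{2L})$ and maximize
$$\Phi(y,z):=\sqrt{h(y,z)}-\alpha\|y-y_0\|$$
over the compact set of pairs in $\overline B_{2r}(a)$ with $F(y)=F(z)$ and $h(y,z)\ge0$.

At a maximizer $(y,z)$ we have $\Phi>0$. Hence $h(y,z)>0$, and by (3)
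$$\|y-y_0\|<\frac{\sqrt{L/2}}{\alpha}\,\|y-z\|=\frac{2L}c\|y-z\|\le\frac r2 .$$
Also $\|y-z\|\le r/4$. Thus both points lie in the open ball $B_{2r}(a)$, and the pair $(y',z')$ of Lemma 3.1 is admissible for small $t$. Using (3) again,
$$\Phi(y',z')-\Phi(y,z)\ge t\Big(\frac{\|y-z\|}{2\sqrt{h(y,z)}}-\frac\alpha c\Big)+o(t)\ge\frac t{2\sqrt{2L}}+o(t).$$
This contradicts maximality. □

**Corollary 3.3.** *Let $F_k\to F$ locally uniformly in $\mathcal G(U;L,c)$, and let $a\in R_\pm(F)$. Then some ball about $a$ is contained in $R_\pm(F_k)$ for all large $k$.*

*Proof.* Choose $r$ such that $F$ is injective on $\overline B_{2r}(a)$. By compactness, the largest distance between two points of this ball with the same $F_k$-image tends to zero. By Theorem 3.2, $F_k$ is injective on $B_r(a)$ for large $k$. Its local degree there equals that of $F$, because eventually
$$\deg(F_k,B_{r/2}(a),F(a))=\deg(F,B_{r/2}(a),F(a)).\qquad\square$$

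**Theorem 3.4.** *There is $d_0<n$, depending only on $n$ and $L/c$, with the following property. For every $F\in\mathcal G(U;L,c)$, all points of differentiability of $F$ are regular, and $\Sigma(F)\cap Q$ has upper box dimension at most $d_0$ for every cube $Q\subset U$.*

*Proof.* The rescalings of $F$ about a point of differentiability converge to an invertible linear mapping. Corollary 3.3 shows that the point is regular. By Rademacher's theorem, $|\Sigma(F)|=0$.

We claim that there is $M\ge2$ such that, for every $F$ in the class and every cube $Q$ in its domain, one of the $M^n$ equal subcubes of $Q$ lies in $R(F)$. Otherwise, rescale a counterexample $F_M$ for each $M$ to the unit cube and pass to a convergent subsequence. The limit has a regular point in the interior. By Corollary 3.3, a fixed ball lies in $R(F_M)$ for all large $M$ in the subsequence, a contradiction. Multiplying $F$ by a constant shows that $M$ depends only on $n$ and $L/c$.

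Iterating the claim, we cover $\Sigma(F)\cap Q$ by $(M^n-1)^j$ cubes of relative side $M^{-j}$. So we may take $d_0:=\log(M^n-1)/\log M$. □

## 4. Generic Perturbations and Isolated Solutions

Fix an integer $k>n/(n-d_0)$. Let $\mathcal P$ be the space of polynomials on $\mathbb R^n$ of degree at most $2k-1$.

**Lemma 4.1.** *Let $S\subset\mathbb R^n\times\mathbb R^n$ be a countable union of sets of upper box dimension at most $d_0$. For almost every $p\in\mathcal P$, the mapping $(x,v)\mapsto v+\nabla p(x)$ takes each value at most $k-1$ times on $S$.*

*Proof.* If $k$ distinct points $(x_i,v_i)\in S$ have the same image, then the $x_i$ are distinct and
$$\nabla p(x_i)-\nabla p(x_k)=v_k-v_i,\qquad i=1,\dots,k-1.\tag{4}$$
For distinct $x_i$, the left sides define a linear mapping of $\mathcal P$ *onto* $\mathbb R^{n(k-1)}$. Indeed, the gradient of
$$\langle b,x-x_i\rangle\prod_{j\ne i}\|x-x_j\|^2$$
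vanishes at $x_j$ for $j\ne i$, and is a positive multiple of $b$ at $x_i$.

So, near each $k$-tuple of distinct points, there is a splitting $\mathcal P=\mathcal P_1\oplus\mathcal P_2$, with $\mathcal P_1$ of dimension $n(k-1)$, for which (4) determines the component $p_1$ as a smooth function of $p_2$ and the $(x_i,v_i)$. The exceptional polynomials therefore lie in countably many Lipschitz images of subsets of $S^k\times\mathcal P_2$. Their Hausdorff dimension is at most
$$kd_0+\dim\mathcal P-n(k-1)<\dim\mathcal P.\qquad\square$$

**Theorem 4.2.** *For every $F\in\mathcal G(U)$, the isolated solutions that belong to $\Sigma(F)$ are dense in $\Sigma(F)$.*

*Proof.* We may assume that $U$ is bounded. Apply Lemma 4.1 to the graph of $F$ over $\Sigma(F)$, choosing $p$ small enough for Lemma 2.4(iii). Then $G:=F+\nabla p$ has the same singular set $\Sigma$ and the same isolated solutions as $F$. Each fiber of $G$ consists of isolated points and at most $k-1$ others. Hence it is countable.

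Let $a\in\Sigma$. By countability there are arbitrarily small open balls $B$ about $a$ with $\overline B\subset U$ and $G(a)\notin G(\partial B)$. Choose a ball $W:=B_{2\rho}(G(a))$ disjoint from $G(\partial B)$. The set $C:=G(\Sigma\cap\overline B)$ is compact, has measure zero, and contains $G(a)$.

For $w\in W\setminus C$, the fiber of $w$ in $\overline B$ is compact and consists of regular points of $B$. Therefore
$$\nu(w):=\#\big(G^{-1}(w)\cap B\big)$$
is finite and locally constant on $W\setminus C$.

Pick $w_1\in B_\rho(G(a))\setminus C$, and let $w$ be a point of $C$ nearest to $w_1$. Then $w\in W$, and the segment $[w_1,w)$ lies in $W\setminus C$. Lower semicontinuity gives $\nu(w)\le\nu(w_1)<\infty$. Since $w\in C\cap W$, we have $w=G(b)$ for some $b\in\Sigma\cap B$. This $b$ is an isolated solution. □

## 5. Absence of Folds and the Dimension Gap

We next show that the orientation of $F$ can change only across a set of dimension strictly greater than $n-1$.

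**Proposition 5.1.** *Let $U$ be the interior of a cube, and let $F\in\mathcal G(U)$. If $R_+(F)$ and $R_-(F)$ are both nonempty, then $R_+(F)$ has infinite perimeter in $U$.*

*Proof.* Suppose that the perimeter is finite.

*Step 1: a flat interface.* By (E), the rescalings of $R_+(F)$ about some point converge locally in measure to an open half-space $\Pi$ with $0\in\partial\Pi$. A subsequence of the corresponding rescalings of $F$ converges to some $G\in\mathcal G(\mathbb R^n)$. Corollary 3.3 gives
$$R_+(G)\subset\Pi,\qquad R_-(G)\subset-\Pi.\tag{5}$$

The restriction of $G$ to $\partial\Pi$ is differentiable at some point. Rescale about that point and pass to another subsequential limit. This preserves (5) and makes $G$ linear on $\partial\Pi$. By (5) and Theorem 3.4,
$$\det DG>0\ \text{ a.e. in }\Pi,\qquad\det DG<0\ \text{ a.e. in }-\Pi.\tag{6}$$

Now replace $G$ by $G+tI$, with $t\in(0,c/2)$ chosen so that the restriction to $\partial\Pi$ is injective. This excludes only finitely many $t$. The new mapping is open by Lemma 2.4. It still satisfies (6), because $DG+sI$ is invertible for $0\le s\le t$. Thus $Y:=G(\partial\Pi)$ is a hyperplane.

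*Step 2: a sphere that avoids a fiber.* The set $Z:=G^{-1}(Y)$ has measure zero. Indeed, the derivative of the component of $G$ normal to $Y$ vanishes almost everywhere on $Z$, whereas $DG$ is invertible almost everywhere.

Hence the Lipschitz image $\{(G(z),\|z\|)\mid z\in Z\}$ is null in the $n$-dimensional space $Y\times\mathbb R$. It cannot contain the nonempty open set
$$\{(G(x),\rho)\mid x\in\partial\Pi,\ \rho>\|x\|\}.$$
So there are a ball $B=B_\rho(0)$ and a point $x_0\in B\cap\partial\Pi$ with $G(x_0)\notin G(\partial B)$.

*Step 3: bounded multiplicity.* Take an open ball $W$ about $G(x_0)$ disjoint from $G(\partial B)$, and put $B_\pm:=B\cap(\pm\Pi)$. Since $G(\partial B_\pm)\subset Y\cup G(\partial B)$, the degrees $\deg(G,B_\pm,\cdot)$ are constant on each of the two components of $W\setminus Y$.

By (A) and (6), the moduli of these degrees count the preimages in $B_\pm$ of almost every point. Thus $\#(G^{-1}(w)\cap B)$ is bounded for almost every $w\in W$. By openness it is bounded for every $w\in W$.

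Consequently $G$ is open with finite fibers on a small ball about $x_0$. By (B), its regular points in that ball form a connected set, on which the local degree is constant. This contradicts (6). □

Call a cube $Q\subset U$ *balanced* if $|Q\cap R_+(F)|=|Q|/2$. Since the singular set is null, the same equality then holds for $R_-(F)$.

**Lemma 5.2.** *There is an integer $N\ge2$, depending only on $n$ and $L/c$, with the following property. For every $F\in\mathcal G(U;L,c)$, each balanced cube of side $\ell$ contains $2N^{n-1}$ pairwise disjoint balanced cubes of side $\ell/N$.*

*Proof.* Otherwise there is a counterexample $F_N$ for every $N$, which we rescale to the unit cube $Q$. Along a subsequence, $F_N\to F\in\mathcal G(\operatorname{int}Q)$. By Corollary 3.3, the characteristic functions of $R_+(F_N)$ converge to that of $R_+(F)$ at every point of $R(F)$, and hence almost everywhere. Therefore
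$$|R_+(F)|=|R_-(F)|=\tfrac12 .$$

Divide $Q$ into $N^n$ equal cubes. Let $E_N$ be the union of those in which $R_+(F_N)$ occupies at least half of the volume. Corollary 3.3 also gives $E_N\to R_+(F)$ in measure.

Call a pair of these cubes *mixed* if they share a face and exactly one of them was selected for $E_N$. As a cube slides from one member of a mixed pair to the other, the proportion occupied by $R_+(F_N)$ varies continuously. So the union of each mixed pair contains a balanced cube of side $1/N$.

Each such union meets at most $C(n)$ of the unions, counting itself. If there are $m_N$ mixed pairs, a greedy selection therefore yields at least $m_N/C(n)$ disjoint balanced cubes. By the choice of $F_N$, we get $m_N<2C(n)N^{n-1}$.

The perimeter of $E_N$ in $\operatorname{int}Q$ equals $m_NN^{1-n}$, so it is bounded. By (E), $R_+(F)$ has finite perimeter, contrary to Proposition 5.1. □

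Put $\delta_0:=\log2/\log N$.

**Theorem 5.3.** *Let $F\in\mathcal G(U;L,c)$. If $R_+(F)$ and $R_-(F)$ are both nonempty, then $\dim\Sigma(F)\ge n-1+\delta_0$.*

*Proof.* Slide a small cube from $R_+(F)$ to $R_-(F)$ within the convex set $U$. This produces a balanced cube, of side $\ell$ say. Repeated use of Lemma 5.2 gives nested generations of balanced cubes. Generation $j$ consists of $(2N^{n-1})^j=N^{js}$ disjoint cubes of side $\ell N^{-j}$, where $s:=n-1+\delta_0$.

Let $K$ be the resulting Cantor set. Each of its points is a limit of points of $R_+(F)$ and of points of $R_-(F)$. Hence $K\subset\Sigma(F)$.

Let $\mu$ be the probability measure on $K$ that gives mass $N^{-js}$ to each cube of generation $j$. By comparison of volumes, a set of diameter at most $\ell N^{-j}$ meets at most $3^n$ such cubes. Thus $\mu(A)\le C(\operatorname{diam}A)^s$ for all Borel sets $A$, and so $\dim K\ge s$. □

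The following standard fact lets us replace differentiability by directional differentiability.

**Lemma 5.4.** *Let $F:U\to\mathbb R^n$ be $L$-Lipschitz. The points at which $F$ has all one-sided directional derivatives but is not differentiable form a set of dimension at most $n-1$.*

*Proof.* At such a point $x$, the continuous mapping $F'(x;\cdot)$ is not additive. So there are rational vectors $a_1\ne0$, $a_2$, $a_3=a_1+a_2$, $b_1,b_2,b_3$ and rational numbers $\varepsilon,\tau>0$ such that $\|b_3-b_1-b_2\|>5\varepsilon$ and
$$\|F(x+ta_i)-F(x)-tb_i\|\le\varepsilon t\qquad(0<t<\tau,\ i=1,2,3).\tag{7}$$

Fix such data, and let $E$ be the set of all $x$ satisfying (7). Suppose that $x,y\in E$ and $\|y-x-ta_1\|\le\varepsilon t/L$ for some $t\in(0,\tau)$. Apply (7) at $x$ with $i=1,3$ and at $y$ with $i=2$, and use the Lipschitz bound twice. This gives $\|b_3-b_1-b_2\|\le5\varepsilon$, a contradiction.

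Thus differences of points of $E$ avoid a truncated double cone about $\pm a_1$. It follows that $E$ is locally contained in a Lipschitz graph over $a_1^\perp$. There are only countably many choices of data. □

We conclude the section with the case of constant orientation.

**Proposition 5.5.** *Let $F=\nabla u\in\mathcal G(U)$, and suppose that one of the sets $R_\pm(F)$ is empty. Then every $a\in U$ is an isolated solution. If $d$ is the local degree at $a$, then $F$ is at most $|d|$-to-one near $a$, and $a\in R(F)$ if and only if $|d|=1$. In particular, every local minimizer of $u$ is regular.*

*Proof.* The Jacobian has constant sign almost everywhere, and
$$\|DF\|^n\le(L/c)^n|\det DF|.$$
By (C), after a reflection if necessary, the fibers of $F$ are discrete.

Choose an open ball $B$ about $a$ whose closure lies in $U$ and contains no other point of the fiber of $a$. Choose an open ball $W$ about $F(a)$ disjoint from $F(\partial B)$. By (A), almost every $w\in W$ has exactly $|d|$ preimages in $B$. By openness, every $w\in W$ has at most $|d|$ of them. This proves the multiplicity bound, and with (A) the criterion for regularity. The last assertion follows from (D). □

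## 6. Lipschitzian Properties of Inverse Subdifferentials

We now return to $f$. Assume (H), and take $\lambda,U,F,L,c,\Gamma$ from Proposition 2.3. Let $k$ and $\mathcal P$ be as in Section 4, and put
$$\delta:=\min\{n-d_0,\ \delta_0\}>0.$$
Both $k$ and $\delta$ depend only on $n$ and $L/c$. Let $\Sigma$ be the set of pairs in $\Gamma$ around which $\partial f$ is not strongly regular.

**Theorem 6.1.** *Under (H) the following assertions hold.*

(i) *$\Sigma$ is closed in $\Gamma$, and $\dim\Sigma\le n-\delta$.*

(ii) *The pairs $(x,v)\in\Sigma$ for which $x$ is isolated in $(\partial f)^{-1}(v)$ are dense in $\Sigma$. Thus, if $\partial f$ is strongly regular at all isolated solutions in $\Gamma$, then it is strongly regular throughout $\Gamma$.*

(iii) *For almost every sufficiently small $p\in\mathcal P$ and for every $w\in\mathbb R^n$, the set*
$$\{x\mid(x,\,w-\nabla p(x))\in\Gamma\}$$
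*is at most countable. For all but at most $k-1$ of its points $x$, the mapping $\partial(f+p)$ is strongly regular around $(x,w)$.*

*Proof.* The parametrization (2) is bi-Lipschitz, and under it the localized inverse of $\partial f$ is $F^{-1}-\lambda I$. By Lemma 2.4(i), $\Sigma$ corresponds to $\Sigma(F)$. Isolated solutions also correspond. So (i) and (ii) follow from Theorems 3.4 and 4.2.

At every pair of $\Gamma\setminus\Sigma$, the local inverse of $\partial f$ has Lipschitz constant at most $\kappa:=\lambda+1/c$. Strong regularity with constant $\kappa$ persists under single-valued perturbations with Lipschitz constant less than $1/\kappa$; see [9, Section 3G]. Since $\Gamma$ is bounded, this applies to $\nabla p$ at all these pairs once $p$ is small.

Apply Lemma 4.1 with $S=\Sigma$. For almost every $p$ and every $w$, at most $k-1$ solutions come from $\Sigma$. The others are strongly regular, hence isolated, hence at most countable in number. □

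Let $\mathcal N$ be the set of pairs $(x,v)\in\Gamma$ such that $f$ is not twice epi-differentiable at $x$ for $v$.

**Theorem 6.2.** *Assume (H) and $\dim\mathcal N<n-1+\delta$; in particular, $\dim\mathcal N\le n-1$ suffices. Then:*

(i) *There are a neighborhood $O$ of $\overline x$ and an integer $m$ such that $(\partial f)^{-1}(v)\cap O$ has at most $m$ points for every $v$ near $\overline v$.*

(ii) *$\partial f$ is strongly regular around $(\overline x,\overline v)$ if and only if $F$ has local degree $\pm1$ at $\overline z$.*

(iii) *If $\overline v=0$ and $\overline x$ is a local minimizer of $f$, then $\partial f$ is strongly regular around $(\overline x,0)$ and $\overline x$ is tilt-stable.*

*Proof.* Shrink $U$ so that the inequality of Definition 2.1(i) applies to all pairs in $\Gamma$. This does not change $\delta$. Applying the inequality in both directions shows that $(x,v)\mapsto f(x)$ is continuous on $\Gamma$. Thus $f$ is prox-regular and subdifferentially continuous at every pair of $\Gamma$.

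At such pairs, twice epi-differentiability of $f$ is equivalent to proto-differentiability of $\partial f$ [20, Theorem 13.40]. The latter means that the rescaled graphs converge as sets. By (2), the rescaled graphs of $F$ then converge as well. Since the rescaled mappings are equi-Lipschitz, $F$ is directionally differentiable at every point corresponding to $\Gamma\setminus\mathcal N$.

By Theorem 3.4, $F$ is differentiable at no point of $\Sigma(F)$. Lemma 5.4 therefore gives
$$\dim\Sigma(F)\le\max\{n-1,\ \dim\mathcal N\}<n-1+\delta_0 .$$
By Theorem 5.3, one of the sets $R_\pm(F)$ is empty. Propositions 5.5 and 2.3 now yield (i), (ii) and the strong regularity in (iii). At a local minimizer of a prox-regular and subdifferentially continuous function, strong regularity is equivalent to tilt stability [10]. □

For functions that are already $C^{1,1}$, fractional smoothness of the Hessian can replace the assumption on $\mathcal N$.

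**Corollary 6.3.** *Let $\nabla f\in\mathcal G(U;L,c)$. Suppose that $\nabla^2f\in W^{s,q}(U)$, where $0<s<1\le q<\infty$ and $sq>1-\delta_0$. Then every local minimizer of $f$ in $U$ is tilt-stable. This applies, for all $L$ and $c$, when $\nabla^2f\in W^{1/2,2}(U)$.*

*Proof.* Suppose that both orientations occur. Hessians with determinants of opposite signs have different numbers of negative eigenvalues, and all their eigenvalues have modulus at least $c$. By Weyl's inequality they differ by at least $2c$ in norm. Hence, for a balanced cube $Q$ of side $\ell$,
$$\int_Q\int_Q\frac{\|\nabla^2f(x)-\nabla^2f(y)\|^q}{\|x-y\|^{n+sq}}\,dx\,dy\ge C\ell^{\,n-sq},$$
where $C>0$ does not depend on $Q$.

Sum this over generation $j$ in the proof of Theorem 5.3. The $q$th power of the $W^{s,q}$ seminorm is then at least a positive constant times $(2N^{sq-1})^j$. This tends to infinity with $j$, a contradiction. So the orientation is constant, and Proposition 5.5 and [10] apply. □

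**Remark 6.4.** The set $\Sigma$ can be nonempty, as the example in [16] shows. What we have not decided is whether both orientations can occur for some $F\in\mathcal G(U)$. If they cannot, Proposition 5.5 proves the conjecture of [11] in $\mathbb R^n$. Any counterexample to that conjecture in $\mathbb R^n$ must satisfy
$$n-1+\delta\le\dim\Sigma\le n-\delta$$
in every neighborhood of the reference pair.
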